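# Ratio Bounds and Sample Moduli for Reweighted Empirical Measures, from the Size of Nets

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\mathscr C$ be a suitably measurable Vapnik-Červonenkis class, and let $\tau(t)$ be the worst-case size of its smallest $t$-net. We study the approximation of a law $P$ on $\mathscr C$ by a law $Q$ with $n$ atoms and freely chosen weights. When $P$ has finite support, the atoms must be atoms of $P$. We prove that $\tau(t)=O(1/t)$ if and only if there are $B,\delta>0$ such that, for all $P$ and $n$, some $Q$ satisfies $n|Q(C)-P(C)|\le B(1\vee nP(C))^{1/2-\delta}$ on all of $\mathscr C$. With no assumption on $\tau$, relative error $\varepsilon<1$ on the sets of probability at least $\gamma\le\frac12$ is attained with $K\gamma^{-1}\Lambda\varepsilon^{-2+c/\Lambda}$ atoms, where $\Lambda=\sup_{t\ge\gamma}t\tau(t)$ and $K,c>0$ are absolute. For a given $P$, the factor $\gamma^{-1}$ can be replaced by an integral of Alexander's capacity function. These results fail if the weights must be equal.

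## I. Introduction

Fix a measurable space $(X,\mathscr A)$ and a Vapnik-Červonenkis (VC) class $\mathscr C\subset\mathscr A$. For a law $P$, write $P_n$ for the empirical measure of $n$ independent observations, and put $Lx=\log(x\vee e)$. Alexander (1987) described the behavior of $P_n$ on small sets through the *capacity function*, which we use in the one-sided form
$$g(t)=t^{-1}P\Big(\bigcup\{C\in\mathscr C:P(C)<t\}\Big).$$
For the classes he called full, under regularity conditions and for $\gamma_n$ not too small, he found that
$$\sup\{n^{1/2}|P_n(C)-P(C)|/P(C)^{1/2}:\ \gamma_n\le P(C)\le\tfrac12\}\tag{1.1}$$
has almost sure growth rate $(Lg(\gamma_n)\vee LLn)^{1/2}$. He also proved that
$$\sup\{|P_n(C)/P(C)-1|:\ P(C)\ge\gamma_n\}\to0\quad\text{a.s.}\tag{1.2}$$
if $n\gamma_n/(Lg(\gamma_n)\vee LLn)\to\infty$. For full classes, (1.2) fails when this quotient is bounded.

The logarithms here may come from the chance gaps and clusters of a random sample, or they may be forced by the class. To separate the two causes, we allow the points to be selected and weighted. Let $\mathscr Q_n(P)$ be the set of laws supported on at most $n$ points. When $P$ has finite support, we require these points to be atoms of $P$. What are the best growth rate in (1.1) and the best cutoff in (1.2) when $P_n$ is replaced by a member of $\mathscr Q_n(P)$?

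There is one evident obstruction: a set containing no atom has relative error 1. A *$t$-net* for a finitely supported $P$ is a set of its atoms meeting every $C\in\mathscr C$ with $P(C)\ge t$ (Haussler and Welzl 1987). For $0<t\le1$, let $\tau(t)$ be the least integer such that every such $P$ has a $t$-net of at most that size. Put
$$\Lambda(\gamma)=\sup_{\gamma\le t\le1}t\,\tau(t).$$

Our results say that, up to this regularization of $\tau$, nets are the only obstruction to ratio convergence. If $\Lambda$ is bounded, then for all $P$ and $n$ there is $Q\in\mathscr Q_n(P)$ with
$$n|Q(C)-P(C)|\le B\,(1\vee nP(C))^{1/2-\delta}\qquad\text{for all }C\in\mathscr C,\tag{1.3}$$
where $B,\delta>0$ depend only on $\sup\Lambda$. Thus the ability merely to meet the sets efficiently implies the ability to measure them, at all scales at once, with an exponent better than that of the central limit theorem. The converse also holds. For an arbitrary VC class, $\gamma\le\frac12$ and $\varepsilon<1$, the number $N(\varepsilon,\gamma)$ of atoms needed in the worst case for error $\varepsilon(P(C)\vee\gamma)$ satisfies
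$$\tau(\gamma)\le N(\varepsilon,\gamma)\le K\,\frac{\Lambda(\gamma)}{\gamma}\,\varepsilon^{-2+c/\Lambda(\gamma)}\tag{1.4}$$
with absolute constants. Theorem 4.1 refines this for each individual $P$ by means of $g$.

Several cases have been studied before. For VC dimension $d$, Li, Long and Srinivasan (2001) showed that an independent sample of size $Kd\gamma^{-1}\varepsilon^{-2}L\gamma^{-1}$ suffices. Bounds using the capacity appear in Giné and Koltchinskii (2006) and Tao and Wang (2019), and, for nets, in Kupavskii and Zhivotovskiy (2020). Importance sampling replaces $\gamma^{-1}$ by the "total sensitivity" and keeps a logarithm (Langberg and Schulman 2010; Braverman, Feldman and Lang 2016). For fixed $\gamma$, a power saving in $\varepsilon$ follows from the discrepancy bound of Matoušek (1995).

Har-Peled and Sharir (2011), Ezra (2016), and Dutta, Ezra and Ghosh (2016) obtained power savings on small sets for special classes, with logarithmic losses. The closest work is that of Ezra (2013). She pointed out that improved bounds for nets do not by themselves provide a bounded relative error, and she reduced the logarithm to an iterated logarithm for classes with nearly linearly many small traces.

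These last results use geometric structure or count the small traces of the class. Small nets do not give nearly linear counts: unions of two intervals have nets of size $O(1/t)$, but about $t^{-2}$ well separated members of measure $t$. Our substitute is Lemma 5.3, which says that small nets force the indicators to lie near a subspace of low dimension. It rests on two observations.

- If $u$ is a positive combination of indicators, then $1-e^{-u}$ is the mean indicator of a random union. Small nets keep the VC dimension of such unions small.
- If the indicators were far from every small subspace, an exponential tilt would produce unions that correlate with Gaussian noise more than their VC dimension allows.

Other ingredients are borrowed. Partial coloring goes back to Beck (1981), its use for repeated reweighting to Reis and Rothvoss (2020, 2026), and the random linear objective to Eldan and Singh (2018). Unions of independently drawn sets were used for multiplicative approximation by Brakensiek and Guruswami (2025), who treat the problem without a cutoff. Their parameters are infinite for the geometric classes considered here.

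Our constant $c$ is very small. For particular geometric classes and very small $\varepsilon$, the discrepancy bounds cited above remain better.

## II. The Basic Inequality

We assume that $\mathscr C$ has a nonempty member. We also assume that, for every law $P$, $\sup_{\mathscr C}|P_n-P|\to0$ a.s. and the function
$$h(x)=1\wedge\inf\{P(C):x\in C\in\mathscr C\}$$
is measurable. Both conditions hold for countable VC classes, and for closed half-spaces, discs and rectangles. The letters $K$ and $c$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed.

The VC dimension of a class is the largest size of a set it shatters. Let $v(k)$ be the VC dimension of the unions of at most $k$ members of $\mathscr C$, the empty union included. For real $s\ge1$ define
$$\varphi(s)=\max_{1\le k\le s}v(k)/k\ \ge1 .$$

**Lemma 2.1.** *For $b,s\ge1$ and $0<\gamma\le\frac12$,*
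$$\varphi(bs)\le16\,b^{1/2}\varphi(s),\tag{2.1}$$
$$\varphi(1/\gamma)\le92\,\Lambda(\gamma).\tag{2.2}$$

The proof of (2.2) uses nets only for uniform laws on finite sets, so the usual geometric bounds can be inserted directly. This link between nets and unions is known; compare Kupavskii, Mustafa and Pach (2016).

**Theorem 2.2.** *There are absolute constants $K_0\ge6$ and $c_0\in(0,\frac14]$ with the following property. Let $P$ be a law, let $\rho>0$ be bounded and measurable with $\int\rho\,dP\le1$, and put $\omega(C)=\sup_{x\in C}1/\rho(x)$, with $\omega(\emptyset)=0$. Let $n\ge1$. For $j$ in a finite nonempty set, let $s_j\ge1$ and $p_j>0$, where $\sum p_j\le1$. Suppose that*
$$\varepsilon_j:=K_0\,p_j^{-2}\varphi(s_j)^{1/2}(s_j/n)^{1/2+c_0/\varphi(s_j)}\le1\quad\text{for all }j.\tag{2.3}$$
*Then some $Q\in\mathscr Q_n(P)$ satisfies*
$$|Q(C)-P(C)|\le\varepsilon_j\big(P(C)+\omega(C)/s_j\big)\qquad\text{for all }C\in\mathscr C\text{ and all }j.\tag{2.4}$$

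One may think of $\rho$ as the density of the atoms relative to $P$, of $1/s_j$ as a scale, and of $p_j$ as the share of the effort spent on that scale. The proof obtains $Q$ by repeatedly thinning and reweighting a large empirical measure.

## III. The Square Root Weight and the Sample Modulus

Taking $\rho=1$ and dyadic scales gives a modulus valid on the whole class.

**Theorem 3.1.** *For every $P$ and $n$ there is $Q\in\mathscr Q_n(P)$ such that*
$$n|Q(C)-P(C)|\le K\varphi(n)^5\,(1\vee nP(C))^{1/2-c/\varphi(n)}\qquad\text{for all }C\in\mathscr C.$$

This identifies the classes for which the logarithms in (1.1) and (1.2) can be removed entirely.

**Theorem 3.2.** *The following are equivalent.*

(a) $\sup_t t\tau(t)<\infty$.

(b) *There are $B,\delta>0$ such that, for all $P$ and $n$, some $Q\in\mathscr Q_n(P)$ satisfies* (1.3).

(c) *There is $B$ such that, for all $P$ and $n$, some $Q\in\mathscr Q_n(P)$ satisfies*
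$$n^{1/2}|Q(C)-P(C)|\le BP(C)^{1/2}\quad\text{whenever }P(C)\ge1/n.$$

(d) *Whenever $n\gamma_n\to\infty$,*
$$\sup_P\ \inf_{Q\in\mathscr Q_n(P)}\ \sup\{|Q(C)/P(C)-1|:P(C)\ge\gamma_n\}\to0 .$$

*Example 3.3.* Half-spaces in $\mathbb R^d$ with $d\le3$, and discs in the plane, have nets of size $O(1/t)$ (Matoušek, Seidel and Welzl 1990). Half-spaces in $\mathbb R^4$ and axis-parallel rectangles in the plane do not (Pach and Tardos 2013). Hence (b)–(d) hold for discs, fail for rectangles, and hold for half-spaces exactly when $d\le3$. □

Unequal weights are essential. The next result uses the tree hypergraph of Pach, Tardos and Tóth (2009).

**Proposition 3.4.** *There is a countable VC class with $\tau(t)\le3/t$ that has the following property. For a sequence of values $\gamma\to0$ there are finitely supported laws $P$ such that, if $Q=n^{-1}\sum_{i\le n}\delta_{x_i}\in\mathscr Q_n(P)$ and $|Q(C)/P(C)-1|\le\frac12$ whenever $P(C)\ge\gamma$, then*
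$$n\ge c\,\gamma^{-1}L\gamma^{-1}/LL\gamma^{-1}.$$

## IV. The Ratio $Q/P$

Let $0<\gamma\le1$. Call a law $\mu$ an *$(\varepsilon,\gamma)$-approximation* to $P$ if
$$|\mu(C)-P(C)|\le\varepsilon\,(P(C)\vee\gamma)\qquad\text{for all }C\in\mathscr C.$$
When $P$ has finite support, we again require $\mu$ to be carried by its atoms. Let $N_P(\varepsilon,\gamma)$ be the least support size of such a law, and let $N(\varepsilon,\gamma)=\sup_PN_P(\varepsilon,\gamma)$.

Put $h_\gamma=h\vee\gamma$. By Fubini's theorem,
$$S:=\int\frac{dP}{h_\gamma}=1+\int_\gamma^1g(t)\,\frac{dt}t .$$
This integrated capacity is the total sensitivity mentioned in Sect. I. The capacity can overstate the difficulty of a class that is not full, so we also define
$$S_\varepsilon=\inf\Big\{\int\frac{d\mu}{h_\gamma}:\ \mu\text{ is an }(\varepsilon,\gamma)\text{-approximation to }P\Big\}.$$
Here $h_\gamma$ is still computed from $P$, so $S_\varepsilon$ is the value of a linear program. Clearly $1\le S_\varepsilon\le S\le1/\gamma$.

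**Theorem 4.1.** *For every $P$, $0<\gamma\le1$ and $0<\varepsilon<1$,*
$$N_P(\varepsilon,\gamma)\le KS\varphi(S)\,\varepsilon^{-2+c/\varphi(S)}.\tag{4.1}$$
*Moreover,*
$$N_P(\varepsilon,\gamma)\ge\tfrac12S_\varepsilon,\qquad N_P(2\varepsilon,\gamma)\le KS_\varepsilon\varphi(S_\varepsilon)\,\varepsilon^{-2+c/\varphi(S_\varepsilon)}.\tag{4.2}$$

When $\tau(t)=O(1/t)$, (4.2) determines $N_P$ for every law and every cutoff, up to a doubling of $\varepsilon$ and a factor depending only on $\varepsilon$ and $\sup\Lambda$. No fullness is assumed.

**Theorem 4.2.** *For $0<\gamma\le\frac12$ and $0<\varepsilon<1$, the inequalities* (1.4) *hold. In particular,*
$$\Lambda(\gamma)\le\sup_{\gamma\le t\le1}t\,N(\tfrac12,t)\le K\Lambda(\gamma).\tag{4.3}$$

If $t\tau(t)$ is nonincreasing up to a constant factor, it follows that $N(\frac12,\gamma)$ and $\tau(\gamma)$ have the same order. The dependence on $\varepsilon$ is sharp in the following sense.

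**Proposition 4.3.** *Let $0<\varepsilon\le\frac1{16}$, $0<\gamma\le\frac12$ and $\lambda\ge L\varepsilon^{-1}$. There is a finite class with $\sup_t t\tau(t)\le K\lambda$ and $N(\varepsilon,\gamma)\ge\lambda/(2\gamma\varepsilon^2)$.*

These classes attain the upper bound in (1.4) up to an absolute factor. The choice $\lambda=L\varepsilon^{-1}$ shows that the saving $c/\Lambda$ in the exponent cannot be replaced by one of larger order as $\Lambda\to\infty$.

For half-spaces, $h$ is the Tukey depth, and Theorem 4.1 gives the following.

**Corollary 4.4.** *Let $\mathscr C$ be the closed half-spaces of $\mathbb R^d$, $d\in\{2,3\}$. For every Borel law $P$, $0<\gamma\le1$ and $0<\varepsilon<1$,*
$$N_P(\varepsilon,\gamma)\le K\varepsilon^{-2+c}\int\frac{dP}{h\vee\gamma}\le K\varepsilon^{-2+c}\gamma^{-1}.$$
*If $P$ is a nondegenerate normal law, then $N_P(\frac12,\gamma)$ is of exact order $(L\gamma^{-1})^{(d+1)/2}$ as $\gamma\to0$.*

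## V. A Gaussian Estimate

In this section $F$ is a set of $m$ elements, and $\mathscr D$ is a family of nonempty subsets of $F$ such that
$$\text{for each }k\ge1,\text{ the unions of at most }k\text{ members of }\mathscr D\text{ have VC dimension}\le k\varphi(k).\tag{5.1}$$
We work in Euclidean $\mathbb R^F$ and apply real functions coordinatewise. $G$ is a standard Gaussian vector, and $\Pi$ is a nonrandom orthogonal projection.

A *weighting* is a map $\kappa:\mathscr D\to[0,\infty)$. Write
$$|\kappa|=\sum_D\kappa_D,\qquad u_\kappa=\sum_D\kappa_D1_D,\qquad R(\kappa)=\sum_D\kappa_D\|\Pi1_D\|^2 .$$
Fix $s\ge1$, and let $\mathscr K(s)$ be the compact convex set of weightings with $|\kappa|\le s$ and $u_\kappa\le1$. On $\mathscr K(s)$ we have $\|u_\kappa\|^2\le m$ and $R(\kappa)\le\sum\kappa_D|D|\le m$. A random weighting may depend on $G$ in any measurable way.

We use three standard facts, all found in Vershynin (2018).

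**(F1)** (Dudley's covering bound.) The indicators of a family of subsets of $F$ of VC dimension at most $V$, $V\ge1$, can be covered by $(2m^{1/2}/r)^{KV}$ balls of radius $r$, for $0<r\le m^{1/2}$.

**(F2)** (Entropy integral and Gaussian concentration.) Let $T$ be a finite subset of the ball of radius $r_0$ about $0$, with covering numbers $\mathcal N(r)$. Then $\max_{z\in T}\langle G,z\rangle$ has mean at most $K\int_0^{r_0}(\log\mathcal N(r))^{1/2}dr$. It exceeds its mean by more than $ar_0$ with probability at most $2e^{-ca^2}$.

**(F3)** (Sudakov-Fernique.) If $T$ is bounded and $\Phi:T\to\mathbb R^F$ is $a$-Lipschitz, then $\mathbb E\sup_T\langle G,\Phi(z)\rangle\le a\,\mathbb E\sup_T\langle G,z\rangle$.

**Lemma 5.1.** *Let $\kappa$ be a random weighting with $\mathbb E|\kappa|^2\le x^2$ and $\mathbb E[R(\kappa)+\|u_\kappa\|^2]\le y$, where $0<x\le s$ and $y>0$. Then*
$$\mathbb E\langle\Pi G,1-e^{-u_\kappa}\rangle\le K\big(\varphi(s)\,xy\,L(m/y)\big)^{1/2}.$$

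*Proof.* Let $H(z)=z\log(em/z)$ on $[0,m]$ and $H(z)=m$ for $z>m$. This function is concave and nondecreasing.

For integers $k\ge1$ and $p\ge0$, let $T_{kp}$ consist of the vectors $\Pi1_U$ of squared norm at most $m2^{-p}$, where $U$ is a union of at most $k$ members of $\mathscr D$. Put
$$Z_{kp}=\max_{z\in T_{kp}}\langle G,z\rangle\Big/\big(k\varphi(k)\,m2^{-p}(p+1)\big)^{1/2}\ \ge0 .$$
Since $\Pi$ is a contraction, (5.1), (F1) and (F2) give
$$\mathbb P[Z_{kp}>K+a]\le2e^{-ca^2k(p+1)}.$$
A union bound shows that $Z=2\sup_{k,p}Z_{kp}$ satisfies $\mathbb EZ^8\le K$. Also $m2^{-p}(p+1)\le4H(z)$ when $m2^{-p-1}<z\le m2^{-p}$. Hence every union $U$ of at most $k$ members satisfies
$$\langle\Pi G,1_U\rangle\le Z\,\big(k\varphi(k)H(\|\Pi1_U\|^2)\big)^{1/2}.\tag{5.2}$$
For $k=0$ we read both sides as $0$.

Given $(G,\kappa)$, let $n_D$ be independent Poisson variables with means $\kappa_D$, and write $\mathbb E'$ for the conditional expectation. Put
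$$k=\sum n_D,\qquad Y=\sum n_D1_D,\qquad U=\{Y\ge1\}.$$
Then $\mathbb E'1_U=1-e^{-u_\kappa}$, and
$$\mathbb E'\|\Pi Y\|^2=\|\Pi u_\kappa\|^2+R(\kappa),\qquad \mathbb E'\|Y-1_U\|^2\le\sum_i\mathbb E'Y_i(Y_i-1)=\|u_\kappa\|^2 .$$
Therefore $\mathbb E'\|\Pi1_U\|^2\le4(R(\kappa)+\|u_\kappa\|^2)$.

By (2.1), the Cauchy-Schwarz inequality and $x\le s$,
$$\begin{aligned}\mathbb E'k\varphi(k)&\le16\varphi(s)\,\mathbb E'k(1+k/s)^{1/2}\\&\le16\varphi(s)|\kappa|(2+|\kappa|/s)^{1/2}\le16\varphi(s)\,x\,(2+|\kappa|/x)^{3/2}.\end{aligned}$$
Averaging (5.2), with the Cauchy-Schwarz and Jensen inequalities, gives
$$\langle\Pi G,1-e^{-u_\kappa}\rangle\le4(\varphi(s)x)^{1/2}\,Z\,(2+|\kappa|/x)^{3/4}\,H\big(4R(\kappa)+4\|u_\kappa\|^2\big)^{1/2}.$$
Apply Hölder's inequality with exponents $8,\frac83,2$, then Jensen's inequality, and finally $H(4y)\le8yL(m/y)$. □

**Lemma 5.2.** *Let $W=\mathbb E\sup_{\mathscr K(s)}\langle G,u_\kappa\rangle$. Then $W\le K(ms\varphi(s))^{1/2}$. If $\kappa$ is a random element of $\mathscr K(s)$ with $\mathbb E|\kappa|^2\le x^2$, $0<x\le s$, and $\mathbb ER(\kappa)\le y$, then for $0<a\le1$,*
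$$\mathbb E\langle\Pi G,u_\kappa\rangle\le K\big(\varphi(s)\,x\,(y+am)\,La^{-1}\big)^{1/2}+aW.\tag{5.3}$$

*Proof.* Write $u=a^{-1}(1-e^{-au})+f(u)$. On $[0,1]$ we have $0\le f'\le a$, so by (F3) the term $f(u_\kappa)$ contributes at most $aW$. For the other term, apply Lemma 5.1 to $a\kappa$, with $ax$ and $ay+a^2m$ in place of $x$ and $y$. This proves (5.3).

Now take $\Pi=I$, $x=s$, $y=m$, $a=\frac12$, and let $\kappa$ be a measurable maximizer. Then $W\le K(ms\varphi(s))^{1/2}+W/2$, and $W$ is finite. □

The next lemma is the source of the power saving.

**Lemma 5.3.** *There is an absolute constant $K_1\ge1$ such that, for every nonrandom $\kappa\in\mathscr K(s)$ and $0<\beta\le\frac12$, some subspace $E$ of dimension at most $s\beta^{-K_1\varphi(s)}$ satisfies*
$$\sum\{\kappa_D:\operatorname{dist}(1_D,E)^2>\beta m/s\}\le\beta s.\tag{5.4}$$

*Proof.* Let $\lambda>0$, to be chosen at the end, and put $b=m/s$ and $M=8\beta^{-3}e^{4\lambda^2}$. The positive operator $\Gamma=\sum\kappa_D\,1_D\otimes1_D$ has trace at most $m$. Let $E$ be spanned by its eigenvectors with eigenvalue greater than $b/M$, so that $\dim E\le sM$. Let $\Pi$ project onto $E^\perp$, and put $\sigma_D=\|\Pi1_D\|$. Suppose that (5.4) fails.

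*Reduction to one size.* Since $\sum\kappa_D\sigma_D^2\le m$, the sets with $\sigma_D^2>2b/\beta$ have weight at most $\beta s/2$. The interval $(\beta b,2b/\beta]$ is covered by at most $2/\beta$ intervals $(\sigma^2,2\sigma^2]$ with $\sigma^2\ge\beta b$. For one such $\sigma$, the sets with $\sigma^2<\sigma_D^2\le2\sigma^2$ have total weight
$$k_0\ge\beta^2s/4.$$
From now on restrict $\kappa$ to these sets. Put $\delta=k_0\sigma^2/m$, so that $\beta^3/4\le\delta\le1$.

The numbers $r_{DD'}=\langle\Pi1_D,\Pi1_{D'}\rangle/\sigma^2$ lie in $[-2,2]$. By the choice of $E$,
$$\sum_{D'}\kappa_{D'}r_{DD'}^2\le\sigma^{-4}\langle\Gamma\Pi1_D,\Pi1_D\rangle\le\frac{2b}{M\sigma^2}\le\frac2{M\beta}.\tag{5.5}$$

*The tilt.* Put $a=\delta/8$ and $\theta=\lambda/\sigma$, and define
$$\tilde\kappa_D=a\kappa_D\exp\big(\theta\langle G,\Pi1_D\rangle-\theta^2\sigma_D^2/2\big),\qquad\tilde u=u_{\tilde\kappa}.$$
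Then $\mathbb E\tilde\kappa_D=a\kappa_D$ and $\mathbb E\tilde\kappa_D\tilde\kappa_{D'}=a^2\kappa_D\kappa_{D'}e^{\lambda^2r_{DD'}}$.

For $|r|\le2$ we have $e^{\lambda^2r}\le1+e^{2\lambda^2}|r|$. So for any subfamily $\mathscr E$ of total weight $w$, (5.5) and the Cauchy-Schwarz inequality give
$$\sum_{D'\in\mathscr E}\kappa_{D'}e^{\lambda^2r_{DD'}}\le w+e^{2\lambda^2}\Big(\frac{2w}{M\beta}\Big)^{1/2}=w+\tfrac12\beta w^{1/2}.$$
Apply this first to the whole family, for which $w=k_0\ge\beta^2/4$. Then apply it to the sets containing a given point, for which $w\le1$. The results are
$$\mathbb E|\tilde\kappa|^2\le2a^2k_0^2,\qquad\mathbb E\|\tilde u\|^2\le2a^2m\le y_0/4,\tag{5.6}$$
where
$$y_0:=\mathbb ER(\tilde\kappa)\ge ak_0\sigma^2=\delta^2m/8 .$$

*The contradiction.* Gaussian integration by parts gives
$$\mathbb E\langle\Pi G,1-e^{-\tilde u}\rangle=\theta\,\mathbb E\sum_D\tilde\kappa_D\sum_{i\in D}e^{-\tilde u_i}(\Pi1_D)_i .$$
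If $e^{-\tilde u_i}$ is replaced by 1, the right side becomes $\theta y_0$. By the Cauchy-Schwarz inequality, the bound $(1-e^{-u})^2\le u$, and (5.6), this replacement changes it by at most
$$\theta\,y_0^{1/2}\Big(\mathbb E\sum_i\tilde u_i(1-e^{-\tilde u_i})^2\Big)^{1/2}\le\theta y_0/2 .$$

On the other hand, Lemma 5.1 applies to $\tilde\kappa$ with $y=2y_0$ and $x=2ak_0\le\min(s,2y_0/\sigma^2)$. Hence
$$\frac{\lambda y_0}{2\sigma}\le K\,\frac{y_0}{\sigma}\,\big(\varphi(s)L(m/y_0)\big)^{1/2}.$$
Since $m/y_0\le128\beta^{-6}\le\beta^{-13}$, we obtain $\lambda^2\le K'\varphi(s)\log\beta^{-1}$, with $K'$ absolute and in particular independent of $\lambda$.

Choose $\lambda^2=2K'\varphi(s)\log\beta^{-1}$. Then (5.4) must hold, and $M\le\beta^{-(6+8K')\varphi(s)}$. □

Fix $c_0=1/(5K_1)$.

**Proposition 5.4.** *Let $\kappa$ be a random element of $\mathscr K(s)$, and let $d>0$. There is a nonrandom subspace $E$ of dimension at most $d$ such that every $\Pi$ vanishing on $E$ satisfies*
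$$\mathbb E\langle\Pi G,u_\kappa\rangle\le K(ms\varphi(s))^{1/2}(s/d)^{c_0/\varphi(s)}.$$

*Proof.* Put $\beta=(s/d)^{1/(K_1\varphi(s))}$, so that the last factor is $\beta^{1/5}$. If $\beta>\frac12$, take $E=\{0\}$. The left side is then at most $W$ by (F3), and Lemma 5.2 applies.

Otherwise apply Lemma 5.3 to $\mathbb E\kappa\in\mathscr K(s)$. Write $\kappa=\kappa'+\kappa''$, where $\kappa''$ is the restriction to the sets counted in (5.4). Both parts lie in $\mathscr K(s)$. Since $\|\Pi1_D\|\le\operatorname{dist}(1_D,E)$, we have $R(\kappa')\le\beta m$. Also $\mathbb E|\kappa''|^2\le s\,\mathbb E|\kappa''|\le\beta s^2$.

Use (5.3) with $a=\beta$, taking $(x,y)=(s,\beta m)$ for $\kappa'$ and $(x,y)=(\beta^{1/2}s,m)$ for $\kappa''$. The total is at most
$$K(ms\varphi(s))^{1/2}\beta^{1/4}(L\beta^{-1})^{1/2}\le K(ms\varphi(s))^{1/2}\beta^{1/5}.\qquad\square$$

## VI. Proof of the Basic Inequality

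We first construct one thinning step.

**Proposition 6.1.** *Let $\mu=\sum_{i\le m}w_i\delta_{x_i}$, with distinct points and positive weights. Put $w^*(C)=\max\{w_i:x_i\in C\}$, with $\max\emptyset=0$. Let $s_j\ge1$ and $p_j>0$ be finitely many numbers with $\sum p_j\le1$, and set*
$$\eta_j=\eta_j(m)=K_2\,p_j^{-2}\varphi(s_j)^{1/2}(s_j/m)^{1/2+c_0/\varphi(s_j)}.$$
*If the absolute constant $K_2$ is large enough, there is $y\in[-1,1]^m$, with $|y_i|=1$ for at least $m/100$ indices, such that*
$$\Big|\sum_{x_i\in C}y_iw_i\Big|\le\eta_j\big(\mu(C)+mw^*(C)/s_j\big)\qquad\text{for all }C\text{ and }j.\tag{6.1}$$

*Proof.* Suppose there is no such $y$. Only the traces on $\{x_i\}$ matter, so we keep one $C$ for each trace.

*Duality.* For $\xi\in\{-1,1\}^m$, maximize $\langle\xi,y\rangle$ over $y\in[-1,1]^m$ subject to (6.1). Let $\lambda_j^\pm(C)\ge0$ be optimal dual multipliers for the two inequalities in (6.1), and put $f_j^\pm=\sum_C\lambda_j^\pm(C)1_C$. The optimal value is at most $m$, so
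$$\sum_{j,\pm}\eta_j\Big(\sum_iw_if_j^\pm(x_i)+\frac m{s_j}\sum_C\lambda_j^\pm(C)w^*(C)\Big)\le m.\tag{6.2}$$
By complementary slackness,
$$\xi_i=w_i\sum_j\big(f_j^+-f_j^-\big)(x_i)\tag{6.3}$$
whenever the maximizer has $|y_i|<1$. Let $I(\xi)$ be the set of $i$ for which (6.3) holds and
$$\sum_{j,\pm}\eta_jw_if_j^\pm(x_i)\le100.\tag{6.4}$$
By our supposition and (6.2), $I(\xi)$ omits at most $m/50$ indices.

*Extraction of a cube.* There are at most $2^{0.15m}$ possible sets $I(\xi)$. Some set $I$ therefore occurs for at least $2^{0.85m}$ sign vectors, and these have at least $2^{0.83m}$ distinct restrictions to $I$. By the Sauer-Shelah lemma, a family that shatters no set of size greater than $m/4$ has at most $\sum_{i\le m/4}\binom mi\le2^{0.82m}$ members.

Hence there is $F\subset I$, of size $m'>m/4$, with the following property. Every $\xi\in\{-1,1\}^F$ has multipliers satisfying (6.2), for which (6.3) and (6.4) hold throughout $F$. Fix one choice for each $\xi$.

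*Removal of the weights.* Let $\bar w_i$ be the power of 2 in $(w_i/2,w_i]$. Let $\mathscr D$ consist of the nonempty sets
$$D(C,l)=\{i\in F:x_i\in C,\ \bar w_i=2^l\}.$$

We check (5.1). Suppose $F'$ is shattered by unions of at most $k$ members of $\mathscr D$, and let $F'_l=\{i\in F':\bar w_i=2^l\}$. Each subset of $F'_l$ is cut out of $F'_l$ by a union of members of $\mathscr C$. Choose a subset $T_l$ that requires the largest number $k_l$ of members. Then $|F'_l|\le v(k_l)$. Cutting $\bigcup_lT_l$ out of $F'$ requires at least $\sum k_l$ members of $\mathscr D$. Thus $\sum k_l\le k$, and $|F'|\le\sum v(k_l)\le k\varphi(k)$.

Define $\kappa_j^\pm$ by giving $D(C,l)$ the weight $\eta_j2^l\lambda_j^\pm(C)/100$, adding the weights when sets coincide. By (6.4), $u_{\kappa_j^\pm}\le1$. A nonempty $D(C,l)$ has $2^l\le w^*(C)$, so (6.2) gives
$$|\kappa_j^\pm|\le\frac{2\eta_j}{100}\sum_C\lambda_j^\pm(C)w^*(C)\le s_j .$$
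Thus $\kappa_j^\pm\in\mathscr K(s_j)$, and (6.3) becomes
$$\frac{\bar w_i}{w_i}\,\xi_i=\sum_j\frac{100}{\eta_j}\big(u_{\kappa_j^+}-u_{\kappa_j^-}\big)_i,\qquad i\in F.\tag{6.5}$$

*Conclusion.* Let $G$ be standard Gaussian in $\mathbb R^F$, and take $\xi=\operatorname{sgn}G$. Apply Proposition 5.4, with $d=p_jm'/4$, to $(G,\kappa_j^+)$ and to $(-G,\kappa_j^-)$. Let $\Pi$ project onto the orthogonal complement of the sum of all the resulting subspaces. Then $\operatorname{tr}\Pi\ge m'/2$.

Pair (6.5) with $\Pi G$ and take expectations. The left side gives
$$(2/\pi)^{1/2}\sum_i\Pi_{ii}\,\bar w_i/w_i\ge m'/6.$$
Using $m'>m/4$ and the definition of $\eta_j$, we get
$$\frac{m'}6\le K\sum_j\eta_j^{-1}\big(m's_j\varphi(s_j)\big)^{1/2}\Big(\frac{4s_j}{p_jm'}\Big)^{c_0/\varphi(s_j)}\le\frac{Km'}{K_2}\sum_jp_j .$$
This is false for large $K_2$. □

*Proof of Theorem 2.2.* Condition (2.3) forces $n\ge K_0\ge6$. We need consider only nonempty $C$ with $\omega(C)<\infty$. For a law $\mu$, put
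$$A_{jC}(\mu)=\mu(C)+\omega(C)/s_j.$$

If $P$ has finite support, start from $\mu_0=P$. Otherwise, note that $\omega(C)\ge1/\sup\rho$. The uniform and ordinary strong laws then provide an empirical measure $\mu_0$ with $\int\rho\,d\mu_0\le2$ and
$$|A_{jC}(\mu_0)/A_{jC}(P)-1|\le\varepsilon_j/4\quad\text{for all }j,C.$$

Suppose the current law $\mu=\sum w_i\delta_{x_i}$ has $m>n$ atoms and $\int\rho\,d\mu\le2$. At least $m/2$ atoms satisfy $w_i\rho(x_i)\le4/m$. Choose among them three disjoint groups of size $m_1=\lfloor m/6\rfloor\ge m/12$. Within each group, $m_1w^*(C)\le\omega(C)$.

Apply Proposition 6.1 to each group, and extend the resulting vectors $y^1,y^2,y^3$ by zero. Choose $\theta\in\mathbb R^3$ with $\max|\theta_a|=1$ such that $y=\sum\theta_ay^a$ satisfies the two equations
$$\sum y_iw_i=0,\qquad\sum y_iw_i\rho(x_i)=0 .$$
After replacing $y$ by $-y$ if necessary, at least $m_1/200$ of its coordinates equal $-1$. Therefore
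$$\mu'=\sum(1+y_i)w_i\delta_{x_i}$$
is a law with at most $(1-1/2400)m$ atoms, and $\int\rho\,d\mu'=\int\rho\,d\mu$. By (6.1),
$$|A_{jC}(\mu')/A_{jC}(\mu)-1|\le3\eta_j(m_1)\le36\,\eta_j(n)(n/m)^{1/2}.\tag{6.6}$$

Repeat until at most $n$ atoms remain, and call the result $Q$. The successive values of $m$ exceed $n$ and decrease geometrically. So the right sides of (6.6) add up to at most $K\eta_j(n)$, which is at most $\varepsilon_j/4$ if $K_0$ is large enough. Including the initial step,
$$1-\varepsilon_j/2\le A_{jC}(Q)/A_{jC}(P)\le e^{\varepsilon_j/2}\le1+\varepsilon_j .$$
This gives (2.4). □

## VII. Proofs of the General Results

*Proof of Lemma 2.1.* By Lemma 3.2.3 of Blumer et al. (1989), the $r$-fold unions from a class of VC dimension $V\ge1$ have VC dimension at most $2Vr\log_2(3r)$. For $s<k\le bs$, take $k_0=\lfloor s\rfloor$ and $r=\lceil k/k_0\rceil\le2k/k_0\le4b$. Then
$$v(k)\le2v(k_0)\,r\log_2(3r)\le4k\varphi(s)\log_2(12b)\le16kb^{1/2}\varphi(s),$$
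which proves (2.1).

Next let $P$ be uniform on a set $F$ of $v(k)$ points shattered by unions of at most $k$ members. If $T\subset F$ and $|T|\le|F|/2$, then $F\setminus T$ is the trace of such a union. One of its members has probability at least $1/(2k)$ and misses $T$. Hence $v(k)\le2\tau(1/(2k))$, and so $\varphi(1/(2\gamma))\le4\Lambda(\gamma)$. Now (2.2) follows from (2.1) with $b=2$. □

*Proof of Theorem 3.1.* Put
$$\delta=\frac{c_0}{2\varphi(n)},\qquad B=(16K_0\delta^{-2})^2\varphi(n)=K\varphi(n)^5.$$
If $n<B$, any $Q$ will do. Otherwise apply Theorem 2.2 with $\rho=1$ and
$$s_j=\frac n{B2^j},\qquad p_j=(1-2^{-\delta/2})2^{-j\delta/2},$$
for those $j\ge0$ with $s_j\ge1$. Since $p_j^{-2}\le16\delta^{-2}2^{j\delta}$ and $\varphi(s_j)\le\varphi(n)$,
$$\varepsilon_j\le B^{1/2}(B2^j)^{-1/2-\delta}\le1 .$$
Given $C$, choose $j$ with $B2^j\le B\vee nP(C)<B2^{j+1}$. Then $s_j\ge1$, and (2.4) gives
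$$n|Q(C)-P(C)|\le3B^{1/2}(B2^j)^{1/2-\delta}\le3B\,(1\vee nP(C))^{1/2-\delta}.\qquad\square$$

*Proof of Theorem 3.2.* Under (a), $\varphi$ is bounded by (2.2), so Theorem 3.1 gives (b). Clearly (b) implies (c). Under (c), the quantity in (d) is eventually at most $B(n\gamma_n)^{-1/2}$.

Suppose (a) fails. Choose $t_k$ with $t_k\tau(t_k)\to\infty$ such that $n_k=\tau(t_k)-1$ increases strictly. Set $\gamma_{n_k}=t_k$, and set $\gamma_n=n^{-1/2}$ for all other $n$. Then $n\gamma_n\to\infty$. For each $k$ there is a finitely supported $P$ such that every $Q\in\mathscr Q_{n_k}(P)$ vanishes on some set of probability at least $t_k$. So (d) fails. □

*Proof of Theorem 4.1.* Let $\mu$ be any $(\varepsilon,\gamma)$-approximation to $P$. Put $s=\int h_\gamma^{-1}d\mu\ge1$ and $\rho=1/(sh_\gamma)$. Then
$$\omega(C)\le s\,(P(C)\vee\gamma),\qquad\mu(C)\le2\,(P(C)\vee\gamma).$$
Apply Theorem 2.2 to $\mu$ with a single index, $s_1=s$ and $p_1=1$. Since $(1+z)^{-1}\le1-z/2$ on $[0,1]$, we have $\varepsilon_1\le\varepsilon/3$ as soon as
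$$n\ge9K_0^2\,s\varphi(s)\,\varepsilon^{-2+2c_0/\varphi(s)}.$$
The resulting $Q$ satisfies $|Q(C)-\mu(C)|\le\varepsilon(P(C)\vee\gamma)$. The choice $\mu=P$ proves (4.1). A choice with $s\le2S_\varepsilon$, together with (2.1), proves the upper bound in (4.2).

For the lower bound, let $Q$ be an $(\varepsilon,\gamma)$-approximation with $n$ atoms. An atom at $x$ has mass at most 1, and at most $2(P(C)\vee\gamma)$ for every $C\ni x$. Its mass is therefore at most $2h_\gamma(x)$. Hence $S_\varepsilon\le\int h_\gamma^{-1}dQ\le2n$. □

*Proof of Theorem 4.2.* For finitely supported $P$ and $\varepsilon<1$, the atoms of an $(\varepsilon,\gamma)$-approximation form a $\gamma$-net. This gives the lower bounds. The upper bound in (1.4) follows from (4.1), $S\le1/\gamma$ and (2.2). For (4.3), apply it at each $t\in[\gamma,\frac12]$, and use $N(\frac12,t)\le N(\frac12,\frac12)$ for larger $t$. □

## VIII. Proofs for the Examples

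*Proof of Proposition 3.4.* Let $X$ be the set of nonempty finite words over $\mathbb N$. The class consists of two kinds of sets:

- the *sibling sets* $\{wa:a\in\mathbb N\}$, where $w$ may be empty;
- the *paths*, each made up of all nonempty prefixes of one word.

Consider any finitely supported law. The sibling sets are disjoint, so at most $1/t$ atoms meet all those of mass at least $t$. On each path of mass at least $t$, mark the first word at which the accumulated mass reaches $t/2$. Marked words are atoms, and none is a proper prefix of another. Each, together with its extensions, carries mass more than $t/2$. So there are at most $2/t$ marked words, and $\tau(t)\le3/t$. The class is VC because $v(1)\le2\tau(\frac12)$.

For $k\ge2$, let $P$ be uniform on the words of length at most $k$ over $\{1,\dots,k\}$, and put $1/\gamma=1+k+\dots+k^{k-1}\le k^k$. Each sibling set meeting the support has probability $\gamma$, so it contains an atom of $Q$. Descending from the empty word, we find a path of $k$ atoms of $Q$. This path also has probability $\gamma$. Thus $k/n\le3\gamma/2$, while $k\ge cL\gamma^{-1}/LL\gamma^{-1}$. □

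*Proof of Proposition 4.3.* Put $m=2\lceil\lambda/\varepsilon^2\rceil$, so that $\log m\le K\lambda$, and let $P_0$ be uniform on $m$ points. Let $\mu$ be any finite measure on these points with at most $m/2$ atoms, and let $T$ be a set of $m/2$ points where it vanishes. For uniform random signs $\xi$, symmetry and Stirling's formula give
$$\mathbb P[\langle\xi,\mu-P_0\rangle>2\varepsilon]\ge\tfrac12\,\mathbb P\Big[\sum_{i\in T}\xi_i<-2\varepsilon m\Big]\ge e^{-K\lambda}.$$

As $\mu$ varies, these events are half-spaces of $\mathbb R^m$. A class of VC dimension $V$ has $t$-nets of size $KVt^{-1}Lt^{-1}$ (Blumer et al. 1989). So some set $\Xi$ of at most $e^{K\lambda}$ sign vectors meets all the events. Take the class of sets $\{\xi=1\}$ and $\{\xi=-1\}$, $\xi\in\Xi$. Every $\mu$ as above differs from $P_0$ by more than $\varepsilon$ on some member.

Now take $k=\lfloor1/\gamma\rfloor$ disjoint copies of this class, with the uniform law $P$. Every member has $P(C)\vee\gamma\le1/k$. An $(\varepsilon,\gamma)$-approximation must therefore have more than $m/2$ atoms in each copy, and hence at least $\lambda/(2\gamma\varepsilon^2)$ in all.

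Finally, under any law, consider a copy of mass $\pi\ge t$. By a union bound, $\lfloor(\pi/t)\log(2|\Xi|)\rfloor+1$ independent points from the conditional law meet all its members of probability at least $t$, with positive probability. Summing over these copies gives $\tau(t)\le K\lambda/t$. □

*Proof of Corollary 4.4.* By Example 3.3 and (2.2), $\varphi$ is bounded, so the first statement follows from (4.1).

For the second, affine invariance lets us take $P$ standard normal. Example 3.6 of Alexander (1987) shows that $g(t)$ is of order $(Lt^{-1})^{(d-1)/2}$ as $t\to0$. So $S$ is of order $(L\gamma^{-1})^{(d+1)/2}$, which gives the upper bound.

Let $\Psi$ be the standard normal tail function, so that $h(x)=\Psi(|x|)$. For small $\gamma$, define $r_\gamma$ by $\Psi(r_\gamma)=\gamma$. With $\sigma$ the uniform law on the unit sphere, put
$$f(x)=\int_0^{r_\gamma/2}\sigma\{\theta:\langle x,\theta\rangle\ge r\}\,\frac{r^d}{\Psi(r)}\,dr .$$

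Let $z=|x|>0$. The cap in the integrand is empty for $r>z$, and has measure at most $K(1-r/z)^{(d-1)/2}$ for $r\le z$. Since $e^{r^2/2}\Psi(r)$ decreases, $\Psi(z)/\Psi(r)\le e^{-z(z-r)/2}$ for $r\le z$. Hence
$$f(x)\Psi(z)\le Kz^d\int_0^\infty(a/z)^{(d-1)/2}e^{-za/2}\,da\le K .$$
Also $f\le r_\gamma^{d+1}/\Psi(r_\gamma/2)\le K/\gamma$. Therefore $f\le K/h_\gamma$.

If $\mu$ is a $(\frac12,\gamma)$-approximation, Fubini's theorem gives
$$\int f\,d\mu\ge\frac12\int_0^{r_\gamma/2}r^d\,dr.$$
Thus $S_{1/2}\ge c\,r_\gamma^{d+1}$. Since $r_\gamma^2\sim2L\gamma^{-1}$, the lower bound follows from (4.2). □
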